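# Positive Semi-Definite Kernels from Best Alignment: Reflection Groups and Their Curved Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a radial kernel over a group of orthogonal transformations gives an invariant similarity, the Hausdorff or jittering kernel, which is usually indefinite. We ask for which compact groups *some* nonconstant continuous radial kernel makes it positive semi-definite. For a finite group, this happens exactly when the group is generated by reflections. For any compact group whose orbit space has dimension at least seven, it happens exactly when the orbit space is a Weyl chamber. Some dimension hypothesis is necessary. We construct such kernels on curved orbit spaces of dimensions three, four and five, and we determine all exceptions whose space of unit-norm orbits is an orbifold. For example, unordered point clouds up to congruence, in any dimension above one, admit such a kernel if and only if they have at most three points. For RBF and polynomial kernels on normalized data, there are no exceptions.

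## 1 Introduction

A direct way to compare two samples up to a group $\mathcal G$ is to align them first. For a kernel $k$, this gives the *Hausdorff kernel*
$$k_H(x,y)=\max_{g,g'\in\mathcal G}k(gx,g'y).$$
Pal and Savvides (2015, Theorem 4.1) use it to measure the stability of their invariant features $\Upsilon$, bounding $\|\Upsilon(x)-\Upsilon(y)\|^2$ by $1-k_H(x,y)$. They also note that maximizing over transformations sacrifices positive semi-definiteness (PSD). The kernel $k$, however, is a design choice. One may hope that a suitable $k$ keeps $k_H$ PSD, in which case some feature map attains their bound with equality. This paper studies when that is possible.

**Prior Art: Best-Alignment Kernels.** These kernels appear in DeCoste and Schölkopf (2002), Liu et al. (2021) and Bardou et al. (2025). The last paper observes that $k_H$ is PSD when the orbit space is isometric to a subset of the data space. This holds for reflection groups (Mixon and Packer, 2022). The closest earlier result is due to Mixon and Qaddura (2022, Theorem 38): for the *linear* kernel, $k_H$ is PSD exactly when the orbit space embeds isometrically in Euclidean space. By scaling and Schoenberg (1938), this also settles the Gaussian kernel on $\mathbb R^d$. It does not cover rough kernels, and we show that its conclusion fails for them. Blum-Smith et al. (2025) study the related question of bilipschitz distortion.

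**Prior Art: Kernels of a Geodesic Distance.** Feragen et al. (2015) and Li (2023) give obstructions for Gaussian kernels on geodesic spaces and closed manifolds. Venet (2016a,b) uses closed geodesics to obstruct powers of the distance, and excludes every power on a cylinder. We also exploit non-uniqueness of geodesics. The conical structure of an orbit space lets us treat all continuous functions of the distance at once.

**Motivating Problems.**

***Problem 1: (Free choice of kernel)*** *For which groups is $k_H$ PSD for at least one nonconstant continuous radial kernel?*

***Problem 2: (Partial observation)*** *When is $k_H$ PSD if the maximum runs only over a finite observed set of transformations, as in Theorem 5.2 of Pal and Savvides?*

**Contributions.**

1. We solve Problem 1 for all finite groups, all orbit spaces of dimension at least seven, and all groups whose quotient of the unit sphere is an orbifold.
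2. We construct PSD Hausdorff kernels on curved orbit spaces, including the space of triangles up to congruence.
3. For an RBF kernel of any single bandwidth or a polynomial kernel on normalized data, we characterize positivity for all compact groups.
4. We solve Problem 2 for strictly decreasing kernels.

Problem 1 remains open for non-orbifold quotients when the orbit space has dimension four, five or six.

**Organization.** Section 2 develops the basic obstruction and treats finite groups. Section 3 constructs the exceptions, and Section 4 restricts where they can occur. Section 5 treats partial observation, and Section 6 gives examples. Proofs are in the supplementary material.

## 2 Admissible Groups: When the kernel may be chosen freely

**Premise:** Let $V=\mathbb R^d$, with unit sphere $S$, and let $\mathcal G\le O(d)$ be compact. The spaces $V/\mathcal G$ and $X=S/\mathcal G$ carry the distances
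$$\delta(x,y)=\min_g\|x-gy\|,\qquad \psi(x,y)=\min_g\angle(x,gy).$$
For $x,y\in S$ and $r,s\ge0$,
$$\delta(rx,sy)^2=r^2+s^2-2rs\cos\psi(x,y).\tag{1}$$
We write $c=\dim V/\mathcal G$. If $k(x,y)=f(\|x-y\|)$ with $f$ decreasing, then $k_H=f\circ\delta$.

A symmetric kernel $K$ vanishing on the diagonal has *negative type* if $\sum c_ic_jK(x_i,x_j)\le0$ whenever $\sum c_i=0$. Equivalently, $K$ is a squared Hilbert space distance, or $e^{-\lambda K}$ is PSD for all $\lambda>0$ (Schoenberg, 1938).

**Definition 2.1** (*Admissible Group*). $\mathcal G$ is admissible if $f\circ\delta$ is PSD on $V$ for some nonconstant continuous $f:[0,\infty)\to\mathbb R$.

The action is *polar* if some subspace $\Sigma\subseteq V$ meets every orbit, always orthogonally. Then $V/\mathcal G=\Sigma/W$ isometrically, for a finite group $W\le O(\Sigma)$ (Palais and Terng, 1987). A finite group is polar, with $\Sigma=V$ and $W=\mathcal G$.

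**Definition 2.2** (*Chamber Type*). $\mathcal G$ has chamber type if it is polar and $W$ is generated by reflections. The trivial group counts as a reflection group.

In this case $V/\mathcal G$ is isometric to a closed chamber of $W$ inside $V$. Every decreasing radial PSD kernel therefore has a PSD Hausdorff kernel. Our first lemma ties admissibility to invariant features.

**Lemma 2.1** (Equivalent Forms). *The following are equivalent.*

*(a) $\mathcal G$ is admissible.*

*(b) $k_H$ is PSD for some $k(x,y)=\int e^{-\lambda\|x-y\|^2}d\nu(\lambda)$, where $\nu$ is a probability measure on $[0,\infty)$ not concentrated at $0$.*

*(c) There is a nonconstant map $\Upsilon$ into a Hilbert space such that $\|\Upsilon(x)-\Upsilon(y)\|$ is a continuous function of $\delta(x,y)$.*

*Under (b), one can take $\|\Upsilon(x)-\Upsilon(y)\|^2=1-k_H(x,y)$.*

The kernel in (b) can be very rough on the diagonal. Averaging its features along rays supplies the regularity we need, in the manner of the *montée* of Matheron (1965).

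**Lemma 2.2** (Radial Averaging). *If $\mathcal G$ is admissible, there is a continuous $F:[0,\pi]\to\mathbb R$ such that*
$$F\circ\psi\text{ is PSD on }S,\qquad F'<0\text{ on }(0,\pi),\qquad F(0)-F(\varepsilon)=o(\varepsilon).\tag{2}$$

Two inequivalent best alignments would create a crease in $F\circ\psi$ away from the diagonal. The Cauchy–Schwarz inequality forbids this when there is no crease on the diagonal.

**Lemma 2.3** (Unique Alignment). *Suppose (2) holds. For all $x,y\in S$, the stabilizer $\mathcal G_x$ acts transitively on the points of $\mathcal Gy$ nearest to $x$. Consequently:*

**(U)** *Any two points of $X$ at distance less than $\pi$ are joined by a unique minimizing geodesic.*

**Lemma 2.4** (Reflections). *If $W\le O(n+1)$ is finite and $S^n/W$ satisfies (U), then $W$ is generated by reflections.*

Lemmas 2.2–2.4 immediately give the answer for finite groups.

**Theorem 2.5** (Finite Groups). *A finite group is admissible if and only if it is generated by reflections.*

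## 3 Curved Exceptions: When the orbit space is a cone over a simplex

Theorem 2.5 suggests that every admissible group has chamber type. This is false. Write $S^n(\frac12)$ for the sphere of radius $\frac12$, which has curvature $4$. A *Coxeter simplex* in it is a closed chamber of a finite reflection group with no nonzero fixed vector.

**Definition 3.1** (*Exceptional Group*). $\mathcal G$ is exceptional if $X$ is isometric to a Coxeter simplex in $S^n(\frac12)$ for some $n\ge2$.

Exceptional groups are not polar, since polar actions give curvature $1$.

**Theorem 3.1** (Existence). *For every $n\ge2$ there is $\alpha_n\in(0,1)$ with the following property. If $\mathcal G$ is exceptional and $\dim X=n$, then $\delta^{\alpha_n}$ has negative type. Hence the Hausdorff kernel of $\exp(-\|x-y\|^{\alpha_n}/\sigma)$ is PSD for every $\sigma>0$.*

A Fourier transform in the logarithm of the radius reduces the theorem to a family of kernels on the simplex, one for each frequency. Euler's hypergeometric transformation then moves all dependence on the frequency into PSD factors. One function remains, and we may alter it at the distances that do not occur in the simplex.

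To state this last step, let $R_j^N$ be the Gegenbauer polynomials for $S^N$, with $R_j^N(1)=1$. Put
$$d\mu_N=(1-t^2)^{N/2-1}dt,\qquad \widehat q(j)=\int_{-1}^1qR_j^N\,d\mu_N.$$
Let $\mathcal P_N$ be the set of $q\in L^1(\mu_N)$ with $\widehat q(j)\ge0$ for all $j\ge 0$.

**Lemma 3.2** (Extension). *For $N\ge4$ there are $a\in(0,\frac12)$ and $\widetilde w\in\mathcal P_N$ such that*
$$0\le\widetilde w(t)\le w(t):=(1-t)^{a-1/2}(1+t)^{-1/2}$$
*on $(-1,1)$, with $\widetilde w=w$ on $[0,1)$.*

**Triangles ($n=2$).** Centered planar triangles form $\mathbb C\otimes\mathbb R^2=\mathbb C^2$. Let $\mathcal G=O(2)\times S_3$ act by congruence and relabelling. The quotient of $S^3$ by planar rotations is the shape sphere $S^2(\frac12)$ of Kendall (1984), with coordinates
$$\tfrac12\big(|z_1|^2-|z_2|^2,\ 2\operatorname{Re}z_1\bar z_2,\ 2\operatorname{Im}z_1\bar z_2\big).$$
Conjugation acts by $\operatorname{diag}(1,1,-1)$ and a transposition by $\operatorname{diag}(1,-1,-1)$. A 3-cycle acts by a rotation of order three about the last axis. These generate a reflection group whose chamber has angles $\pi/2,\pi/2,\pi/3$. Thus $\mathcal G$ is exceptional.

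**Higher Dimensions ($n=3,4$).** The quotients $S^7/Sp(1)$ and $S^{15}/Sp(2)$ are $S^4(\frac12)$ and a hemisphere of $S^5(\frac12)$. On each, a commuting copy of $Sp(2)$ acts through the standard action of $SO(5)$ (Gorodski and Lytchak, 2016, §§3.4–3.5). Adjoin the preimage of $SO(5)\cap(O(2)\times\{\pm1\}^3)$, whose orbit space on $\mathbb R^5$ is $[0,\infty)^4$. The resulting quotients are the positive orthants of $S^3(\frac12)$ and $S^4(\frac12)$.

## 4 Rigidity: When the group is an arbitrary compact group

For $x\in S$, the *slice representation* is the action of $\mathcal G_x$ on $N_x=(T_x\mathcal Gx)^\perp$. It splits as $\mathbb Rx\oplus N_x'$, and $\dim N_x'/\mathcal G_x=c-1$.

A Riemannian orbifold is locally a finite isometric quotient of a Riemannian manifold. Its tangent cones are $\mathbb R^n/\Gamma$ for finite *local groups* $\Gamma$. Its boundary consists of the points where $\Gamma$ contains a reflection. We use the following published results.

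**Theorem 4.1** (Lytchak–Thorbergsson; Gorodski–Lytchak).

*(a) $X$ is a Riemannian orbifold if and only if all slice representations at unit vectors are polar. If $c\le2$, or if the principal stratum of $V/\mathcal G$ is flat, then $\mathcal G$ is polar.*

*(b) Suppose $\mathcal G$ is not polar and $X$ is a Riemannian $n$-orbifold with nonempty boundary. Then one of the following holds.*

- *$n=2$, and the universal orbifold cover of $X$ is a weighted projective line $S^3/U(1)$ with distinct coprime positive weights.*
- *$X$ has constant curvature $4$ and $2\le n\le5$. If $n=5$, the identity component $\mathcal G^\circ$ is $Sp(m)$ acting on $\mathbb H^m\oplus\mathbb H^m$ with $m\ge2$, and $S/\mathcal G^\circ$ is a hemisphere.*

Part (a) is Theorem 1.1 and §3.3 of Lytchak and Thorbergsson (2010). Part (b) is assembled from Gorodski and Lytchak (2016). Their Theorem 1.1 gives the case $n=2$. For $n\ge3$, their Theorems 1.3–1.4 leave their Table 1 and the weighted projective spaces, and their Theorem 1.5 and §3.2 reduce the latter to $S^4(\frac12)$.

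Three lemmas connect this geometry to kernels.

**Lemma 4.2** (Slices). *Let $\delta_x$ be the orbit distance of the slice representation at $x$. For $u,v\in N_x$,*
$$\lim_{\lambda\to\infty}\delta(\lambda x+u,\lambda x+v)=\delta_x(u,v).$$
*In particular, slice representations of admissible groups are admissible.*

**Lemma 4.3** (Criteria for Chamber Type). *Each of the following implies that $\mathcal G$ has chamber type.*

*(i) $\mathcal G$ is admissible and polar.*

*(ii) $\delta^2$ has negative type.*

*(iii) $\mathcal G$ is admissible and fixes a two-dimensional subspace pointwise.*

Part (ii) is the case treated by Mixon and Qaddura (2022).

**Lemma 4.4** (Dichotomy). *Suppose $X$ satisfies (U) and all slice representations at unit vectors have chamber type. Then $\mathcal G$ has chamber type, or it is exceptional with $c\in\{3,4,5\}$.*

We can now state the main result.

**Theorem 4.5** (Classification). *Let $\mathcal G\le O(d)$ be compact.*

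*(a) If $X$ is a Riemannian orbifold, as it always is for $c\le3$, then $\mathcal G$ is admissible if and only if it has chamber type or is exceptional. Exceptional groups exist exactly for $c\in\{3,4,5\}$.*

*(b) If $c\ge7$, then $\mathcal G$ is admissible if and only if it has chamber type.*

**Normalized Data.** Pal and Savvides work with normalized samples and use RBF and polynomial kernels. Positivity on $S$ is a weaker requirement than positivity on $V$, since samples can no longer be rescaled. For these kernels it is nevertheless rigid in every dimension.

**Theorem 4.6** (Analytic Kernels). *Let $k(x,y)=\kappa(\langle x,y\rangle)$ be PSD on $S$, where $\kappa$ is real-analytic near $[-1,1]$ and $\kappa'>0$ on $(-1,1]$. For every compact $\mathcal G$, the kernel $k_H$ is PSD on $S$ if and only if $\mathcal G$ has chamber type.*

This covers $\kappa(t)=e^{(t-1)/\sigma^2}$ for each $\sigma>0$ and $\kappa(t)=(1+t)^p$ for each integer $p\ge1$.

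## 5 Partial Hausdorff Kernels: When only finitely many transformations are observed

Let $\mathcal G_0\subset O(d)$ be a nonempty finite set, and put $k_H^0(x,y)=\max_{g,g'\in\mathcal G_0}k(gx,g'y)$.

**Theorem 5.1** (Partial Observation). *Let $k$ be a continuous, strictly decreasing radial PSD kernel on $V$, or a kernel on $S$ as in Theorem 4.6. Then $k_H^0$ is PSD if and only if*
$$D=\{g^{-1}g':g,g'\in\mathcal G_0\}$$
*is a group generated by reflections.*

For example, any subset containing more than half of a finite reflection group qualifies. Two or more independent Haar-random matrices in dimension $d\ge2$ almost surely fail, unless there are exactly two and $d=2$, because $D$ then contains an element of infinite order.

## 6 Illustration

**Goal:** We apply the results to common invariances. Table 1 summarizes the outcome.

**Theorem 6.1** (Channels and Point Clouds).

*(a) A nontrivial compact group $\mathcal G\le O(U)$, acting diagonally on two or more copies of $U$, is not admissible.*

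*(b) For $p,m\ge2$, the action of $O(p)\times S_m$ on centered clouds of $m$ points in $\mathbb R^p$ is admissible if and only if $m\le3$.*

**Table 1:** Existence of a nonconstant continuous radial kernel with PSD Hausdorff kernel.

| Data | Transformations | Admissible | Reason |
|---|---|---|---|
| Lists of numbers | Permutations | Yes | Chamber type |
| Signals of length $\ge3$ | Cyclic shifts | No | Theorem 2.5 |
| Weighted graphs on $\ge4$ vertices | Relabelling | No | Theorem 2.5 |
| Multichannel signals | Any nontrivial common action | No | Theorem 6.1(a) |
| Triangles | Congruence | No | Theorem 6.1(a) |
| Triangles | Congruence and relabelling | **Yes** | Theorem 3.1 |
| Clouds of $\ge4$ points in $\mathbb R^p$, $p\ge2$ | Congruence and relabelling | No | Theorem 6.1(b) |

## 7 Conclusion

For finite groups and for orbit spaces of dimension at least seven, changing the radial kernel cannot repair an indefinite Hausdorff kernel. In low dimension, a sufficiently rough kernel can succeed on a curved orbit space.

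Two points remain unsettled. We have not classified non-orbifold quotients with $4\le c\le6$, so the best threshold in Theorem 4.5(b) is either six or seven. Our exponent $\alpha_n$ is also not explicit, and we do not know whether the Laplace kernel works for triangles.

## 8 Supplementary Material

### 8.1 Proof of Lemma 2.1

Assume (a). On a ray, $\delta(rx,sx)=|r-s|$, so $f(|\cdot|)$ is positive definite on $\mathbb R$. By Bochner's theorem, $f(r)=\int\cos(\omega r)\,d\mu(\omega)$ for a finite positive measure $\mu$ not concentrated at $0$.

Since $\delta$ is homogeneous, $f(|b|\delta)$ is PSD for every real $b$. Averaging over a standard Gaussian $b$ shows that $\int e^{-\omega^2\delta^2/2}d\mu(\omega)$ is PSD. Normalizing gives (b).

Under (b), let $\Phi$ be a feature map of $k_H$. Then $\Upsilon=\Phi/\sqrt2$ gives (c) and the stated equality. Under (c), the kernel $\exp(-\|\Upsilon(x)-\Upsilon(y)\|^2)$ gives (a). ∎

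### 8.2 Proof of Lemma 2.2

Take $\nu$ and $\Phi$ as above. By (1), the features $\int_1^2\Phi(rx)\,dr$, for $x\in S$, have Gram kernel $F\circ\psi$, where
$$F(\theta)=\int\!\!\int_1^2\!\!\int_1^2 e^{-\lambda[(r-s)^2+4rs\sin^2(\theta/2)]}\,dr\,ds\,d\nu(\lambda).$$
For $0<\theta<\pi$ we may differentiate under the integral. This introduces the factor $-2\lambda rs\sin\theta$, so $F'(\theta)<0$.

Use $4\sin^2(\theta/2)\ge\theta^2/3$ and $\int_{\mathbb R}e^{-\lambda u^2}du=\sqrt{\pi/\lambda}$ to obtain
$$|F'(\theta)|\le8\sqrt\pi\int\theta\sqrt\lambda\,e^{-\lambda\theta^2/3}\,d\nu(\lambda).$$
The integrand is uniformly bounded and tends pointwise to $0$ as $\theta\to0$. Hence $F'(\theta)\to0$, which gives (2). ∎

### 8.3 Proof of Lemma 2.3

Let $y,y'$ be points of one orbit that are both nearest to $x$, at angle $\ell$. If $\ell\in\{0,\pi\}$, then $y=y'$. Otherwise, let $u$ be the unit tangent at $x$ pointing to $y'$, and let $v$ be the unit tangent at $y$ pointing to $x$. For small $\varepsilon>0$, set
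$$x_\varepsilon=x\cos\varepsilon+u\sin\varepsilon,\qquad y_\varepsilon=y\cos\varepsilon+v\sin\varepsilon,\qquad \ell_\varepsilon=\psi(x_\varepsilon,y_\varepsilon).$$
The triangle inequality gives $\psi(x_\varepsilon,y)=\psi(x,y_\varepsilon)=\ell-\varepsilon$ and $|\ell_\varepsilon-\ell|\le2\varepsilon$.

Let $\Phi$ be a feature map of $F\circ\psi$. By (2), both $\Phi(x_\varepsilon)-\Phi(x)$ and $\Phi(y_\varepsilon)-\Phi(y)$ have squared norm $o(\varepsilon)$. Cauchy–Schwarz therefore gives
$$F(\ell_\varepsilon)-2F(\ell-\varepsilon)+F(\ell)=o(\varepsilon).$$
Since $F'(\ell)\ne0$, it follows that $\ell_\varepsilon=\ell-2\varepsilon+o(\varepsilon)$.

Choose $g_\varepsilon$ with $\langle x_\varepsilon,g_\varepsilon y_\varepsilon\rangle=\cos\ell_\varepsilon$. Expanding both sides,
$$\langle x,g_\varepsilon y\rangle+\varepsilon\big(\langle u,g_\varepsilon y\rangle+\langle x,g_\varepsilon v\rangle\big)=\cos\ell+2\varepsilon\sin\ell+o(\varepsilon).$$
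The first term is at most $\cos\ell$. So any limit point $g$ of $g_\varepsilon$ satisfies
$$\langle x,gy\rangle=\cos\ell,\qquad \langle u,gy\rangle+\langle g^{-1}x,v\rangle\ge2\sin\ell.$$
By the first identity, each of the two summands is at most $\sin\ell$. Equality forces
$$gy=x\cos\ell+u\sin\ell=y',\qquad g^{-1}x=y\cos\ell+v\sin\ell=x.$$
This proves transitivity.

A minimizing geodesic of $X$ lifts to a great-circle arc from $x$ to a nearest point of the other orbit. For $\ell<\pi$, all such arcs are related by $\mathcal G_x$, which proves (U). ∎

### 8.4 Proof of Lemma 2.4

Choose a unit vector $x$ with trivial stabilizer. The quotient map is injective near $x$. Two distinct points of an orbit nearest to $x$ would therefore give distinct minimizing geodesics of length less than $\pi$. By (U), the Dirichlet cone
$$C=\{y:\langle x,y\rangle\ge\langle gx,y\rangle\ \text{for all }g\in W\}$$
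meets each orbit exactly once. It contains $x$ in its interior.

Each facet of $C$ lies in $(x-gx)^\perp$ for some $g\ne I$. For $y$ in that facet, $g^{-1}y$ also lies in $C$, so $gy=y$. Thus $g$ fixes a hyperplane and is a reflection.

Let $W'$ be generated by these reflections. Given $h\in W$, choose $h'\in W'$ maximizing $\langle x,h'hx\rangle$. Then $h'hx$ satisfies every facet inequality, so it lies in $C$ and equals $x$. Hence $h\in W'$. ∎

### 8.5 Proof of Lemma 3.2

The cone $\mathcal P_N$ is closed in $L^1(\mu_N)$ and contains $1$ and $t$. Its continuous members are exactly the continuous $q$ for which $q(\langle u,v\rangle)$ is PSD on $S^N$ (Schoenberg, 1942). The product of two square-integrable members is a member, by Schur's product theorem applied to their Gegenbauer partial sums.

Let $L(t)=-\log\frac{1-t}2\ge0$. Rodrigues' formula reads
$$R_j^N(t)(1-t^2)^{N/2-1}=\frac{(-1)^j}{2^j(N/2)_j}\frac{d^j}{dt^j}(1-t^2)^{j+N/2-1}.\tag{3}$$
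Integrating by parts $j$ times gives
$$\widehat L(j)=2^{N-1}\Gamma(N/2)^2\,\frac{\Gamma(j)}{\Gamma(j+N)}\qquad(j\ge1).$$

Choose a smooth $\chi:[-1,1]\to[0,1]$ that vanishes on $[-1,0]$ and equals $1$ near $1$. The function $(1-\chi)L$ is smooth, so its coefficients decay faster than any power of $j$. Hence $\widehat{\chi L}(j)/\widehat L(j)\to1$, and $\widehat{\chi L}(j)>0$ for all $j$ beyond some $j_0$.

Let $\beta$ be the spherical convolution square of a smooth, nonnegative, nonzero zonal bump at the pole. Its coefficients are nonnegative and decay rapidly. If the bump is narrow enough, $\beta$ vanishes on $[-1,0]$ and $\widehat\beta(j)>0$ for $j\le j_0$.

Set $h=\eta(\chi L+M\beta)$, choosing $M$ large and then $\eta\in(0,\frac12]$ small. Then $h\ge0$, $h=0$ on $[-1,0]$, and for some $a\in(0,\frac12)$,
$$a\widehat L(j)\le\widehat h(j)\le\tfrac12\widehat L(j)\qquad(j\ge1).$$
Define
$$q(t)=(\tfrac12-a)L(t)+\tfrac12L(-t)-h(-t)+C_0,$$
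with $C_0$ chosen so that $\widehat q(0)\ge0$. For odd $j$, we have $\widehat q(j)=\widehat h(j)-a\widehat L(j)\ge0$. For even $j\ge2$, we have $\widehat q(j)=(1-a)\widehat L(j)-\widehat h(j)\ge0$. Thus $q\in\mathcal P_N$.

All powers of $q$ are square-integrable, so they lie in $\mathcal P_N$. Moreover, $e^{|q|}$ is at most a constant times $(1-t^2)^{-1/2}$. Dominated convergence gives $e^q\in\mathcal P_N$. Finally, $e^q$ is a positive multiple of $\widetilde w(t):=w(t)e^{-h(-t)}$, which has the required properties. ∎

### 8.6 Proof of Theorem 3.1

Identify $X$ with a Coxeter simplex $\Delta$ in the unit sphere $S^n$, with distances halved. For $u,v\in\Delta$, put $t=\langle u,v\rangle$. Then
$$\cos\psi(u,v)=z:=\sqrt{(1+t)/2}.$$
We have $t\ge0$, because chambers of essential reflection groups contain no obtuse pairs (Mixon and Packer, 2022, Lemma 4, applied to each irreducible factor).

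Take $a$ and $\widetilde w$ from Lemma 3.2 with $N=n+2$. We prove the theorem with $\alpha_n=2a$. For $\tau,\xi\in\mathbb R$ and all $t\in[-1,1]$, define
$$Q(\tau,t)=2\cosh(a\tau)-(2\cosh\tau-2z)^a,\qquad E_\xi(t)=\int_{\mathbb R}Q(\tau,t)\cos(\xi\tau)\,d\tau.$$
Since $a<\frac12$, we have $Q=O(e^{-a|\tau|})$ uniformly in $t$, so $E_\xi$ is continuous. By (1),
$$r^{2a}+s^{2a}-\delta(ru,sv)^{2a}=(rs)^a\,Q(\log r-\log s,t).\tag{4}$$
It suffices to show that the left side is PSD. It vanishes when $rs=0$, so we take $r,s>0$.

**Step 1: The derivative of $E_\xi$.** For $0<z<1$, expand $\partial_zQ=2a(2\cosh\tau-2z)^{a-1}$ by the binomial series. Its terms are positive and its sum is integrable. We integrate termwise using the beta integral
$$\int_{\mathbb R}\frac{\cos\xi\tau}{(2\cosh\tau)^p}\,d\tau=\frac{|\Gamma(\frac{p+i\xi}2)|^2}{2\Gamma(p)}\qquad(p>0).$$
With $\zeta=(1-a+i\xi)/2$ and $dz/dt=1/(4z)$, this gives
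$$E_\xi'(t)=\frac{a}{4z\,\Gamma(1-a)}\sum_{j\ge0}\frac{(2z)^j}{j!}\,|\Gamma(\zeta+j/2)|^2.$$
The odd terms contribute a power series in $z^2$ with nonnegative coefficients. The even terms of the sum add up to $|\Gamma(\zeta)|^2\,{}_2F_1(\zeta,\bar\zeta;\frac12;z^2)$. By Euler's transformation,
$${}_2F_1(\zeta,\bar\zeta;\tfrac12;z^2)=(1-z^2)^{a-1/2}\sum_{j\ge0}\frac{|(\frac12-\zeta)_j|^2}{(\frac12)_j\,j!}\,z^{2j}.$$
Now $z^{-1}(1-z^2)^{a-1/2}$ is a positive multiple of $w(t)$. Therefore
$$E_\xi'(t)=A_\xi(z^2)\,w(t)+B_\xi(z^2),\tag{5}$$
where $A_\xi$ and $B_\xi$ are power series with nonnegative coefficients. In particular, $E_\xi$ is increasing and $E_\xi'$ is integrable on $(-1,1)$.

**Step 2: Nonnegativity.** We have
$$(rs)^aQ\big(\log\tfrac rs,-1\big)=r^{2a}+s^{2a}-(r^2+s^2)^a=\frac a{\Gamma(1-a)}\int_0^\infty\frac{(1-e^{-\lambda r^2})(1-e^{-\lambda s^2})}{\lambda^{1+a}}\,d\lambda.$$
This kernel is PSD, so $Q(\cdot,-1)$ is positive definite on $\mathbb R$ and $E_\xi(-1)\ge0$. By Step 1,
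$$0\le E_\xi(t)\le E_\xi(1).\tag{6}$$

**Step 3: Extension to the sphere.** Put
$$J_\xi=A_\xi(z^2)\,\widetilde w+B_\xi(z^2),\qquad \widetilde E_\xi(t)=E_\xi(1)-\int_t^1J_\xi.$$
By (5) and Lemma 3.2, $0\le J_\xi\le E_\xi'$, and $J_\xi=E_\xi'$ on $[0,1)$. Hence $\widetilde E_\xi$ is continuous, equals $E_\xi$ on $[0,1]$, and satisfies $\widetilde E_\xi\ge E_\xi\ge0$ everywhere. Its zeroth coefficient on $S^n$ is therefore nonnegative.

Both $z^2=(1+t)/2$ and $\widetilde w$ are square-integrable members of $\mathcal P_{n+2}$. Monotone convergence gives $J_\xi\in\mathcal P_{n+2}$. For $j\ge1$, formula (3) and one integration by parts yield
$$\int\widetilde E_\xi\,R_j^n\,d\mu_n=\frac1n\int J_\xi\,R_{j-1}^{n+2}\,d\mu_{n+2}\ge0.$$
This is the spherical montée; compare Beatson and zu Castell (2017). Thus $\widetilde E_\xi\in\mathcal P_n$, and $E_\xi(\langle u,v\rangle)$ is PSD on $\Delta$.

**Step 4: Inversion.** The function $\xi\mapsto E_\xi(1)$ is the nonnegative Fourier transform of a continuous integrable function, so it is integrable. By (6), Fourier inversion applies:
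$$Q(\tau-\tau',\langle u,v\rangle)=\frac1{2\pi}\int_{\mathbb R}\cos(\xi(\tau-\tau'))\,E_\xi(\langle u,v\rangle)\,d\xi.$$
Each integrand is a product of PSD kernels on $\mathbb R\times\Delta$. Hence (4) is PSD, and $\delta^{2a}$ has negative type. ∎

### 8.7 Proof of Lemma 4.2

Restricting the minimum to $\mathcal G_x$ gives $\delta(\lambda x+u,\lambda x+v)\le\delta_x(u,v)$.

Conversely, let $g_\lambda$ attain the minimum. Then $\lambda\|x-g_\lambda x\|$ is bounded. Any sequence $\lambda\to\infty$ has a subsequence along which $g_\lambda\to g\in\mathcal G_x$ and $\lambda(x-g_\lambda x)\to b\in T_x\mathcal Gx$. Since $u-gv\in N_x$ is orthogonal to $b$, the distances converge to
$$\|b+u-gv\|\ge\|u-gv\|\ge\delta_x(u,v).$$
This proves the limit. If $f\circ\delta$ is PSD, then $f\circ\delta_x$ is a pointwise limit of PSD kernels. ∎

### 8.8 Proof of Lemma 4.3

(i) Admissibility depends only on the metric space $V/\mathcal G=\Sigma/W$. Apply Theorem 2.5 to $W$.

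(ii) The geodesic space $V/\mathcal G$ embeds isometrically in a Hilbert space, so its image is convex and its principal stratum is flat. By Theorem 4.1(a), $\mathcal G$ is polar. It is admissible because $e^{-\delta^2}$ is PSD. Apply (i).

(iii) Write $V=\mathbb R^2\oplus U$, so that $V/\mathcal G=\mathbb R^2\times U/\mathcal G$. Take $\nu$ from Lemma 2.1 and integrate the corresponding features over $p\in\mathbb R^2$ against $\pi^{-1}e^{-\|p\|^2}dp$. This shows that $f_1\circ\delta$ is PSD on $U$, where
$$f_1(r)=\int\frac{e^{-\lambda r^2}}{1+2\lambda}\,d\nu(\lambda).$$
By homogeneity, $f_1(0)-f_1(\varepsilon\delta)$ has negative type for every $\varepsilon>0$. Dominated convergence gives
$$\lim_{\varepsilon\to0}\frac{f_1(0)-f_1(\varepsilon\delta)}{\varepsilon^2}=\delta^2\int\frac\lambda{1+2\lambda}\,d\nu(\lambda).$$
The last integral is finite and positive. So $\delta^2$ has negative type on $U$, and hence on $V$. Apply (ii). ∎

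### 8.9 Proof of Lemma 4.4

If $\mathcal G$ is polar, apply Lemma 2.4 to $W$. Assume from now on that it is not. By Theorem 4.1(a), $X$ is an orbifold of dimension $n\ge2$. Its tangent cones $\mathbb R^n/\Gamma$ are the spaces $N_x'/\mathcal G_x$, which embed isometrically in Euclidean space. Each local group $\Gamma$ is therefore admissible, and is a reflection group by Theorem 2.5.

*The boundary is nonempty.* If two orbits were at distance $\pi$, both would be single points. The slice representation at either point would be the whole representation, which would then be polar. So $\operatorname{diam}X<\pi$, and (U) applies to all pairs of points.

In a compact space, unique geodesics depend continuously on their endpoints, so $X$ is contractible. If $X$ had no boundary, all local groups would be trivial and $X$ would be a closed manifold of positive dimension. Such a manifold is not contractible. Theorem 4.1(b) therefore applies.

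*Weighted projective lines do not occur.* With distinct weights, such a line is a surface of revolution whose two poles have different cone angles. Every isometry fixes the pole of smaller angle. It then fixes the other pole, which is the unique farthest point. In any finite quotient, the meridians give infinitely many minimizing geodesics between the poles. This contradicts (U).

*The space is a simplex.* We now know that $X$ has constant curvature $4$. Compact orbifolds of constant positive curvature are global quotients of round spheres, so $X=S^n(\frac12)/W$ with $W$ finite. Lemma 2.4, after rescaling, shows that $W$ is a reflection group. If $W$ fixed a nonzero vector, its chamber would contain two antipodal points joined by infinitely many geodesics. Hence $X$ is a Coxeter simplex.

*The case $n=5$ does not occur.* The group $Sp(m)$ has no outer automorphisms, and its centralizer in $O(8m)$ is $Sp(2)$. Its normalizer, which contains $\mathcal G$, is therefore connected. So $\mathcal G/\mathcal G^\circ$ acts on the hemisphere by orientation-preserving isometries, all of which fix the pole. Their group is the local group at the pole. Being generated by reflections, it must be trivial. Then $X$ is the hemisphere, which is not a simplex.

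Thus $c=n+1\in\{3,4,5\}$. ∎

### 8.10 Proof of Theorem 4.5

Groups of chamber type are admissible, and so are exceptional groups by Theorem 3.1. Conversely, let $\mathcal G$ be admissible. Lemmas 2.2 and 2.3 give (U).

(a) The slice representations are polar by Theorem 4.1(a) and admissible by Lemma 4.2. They have chamber type by Lemma 4.3(i). Lemma 4.4 now gives the dichotomy and the restriction on $c$. Section 3 gives examples for $c=3,4,5$. If $c\le3$, every $N_x'/\mathcal G_x$ has dimension at most two, so $X$ is an orbifold by Theorem 4.1(a).

(b) Fix $x\in S$ and a unit vector $y\in N_x'$. By two applications of Lemma 4.2, the slice representation of $(\mathcal G_x,N_x)$ at $y$ is admissible. It fixes the plane spanned by $x$ and $y$ pointwise, so it is polar by Lemma 4.3(iii).

Removing the trivial summand $\mathbb Rx$, we see that all slice representations of $(\mathcal G_x,N_x')$ at unit vectors are polar. The quotient of the unit sphere of $N_x'$ is therefore an orbifold. The representation $(\mathcal G_x,N_x')$ is admissible by restriction, and its orbit space has dimension $c-1\ge6$. By (a), it has chamber type.

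Since $x$ was arbitrary, $X$ is an orbifold. As $c\ge7$, part (a) shows that $\mathcal G$ has chamber type. ∎

### 8.11 Proof of Theorem 4.6

If $\mathcal G$ has chamber type, $k_H$ is $k$ evaluated on chamber representatives, so it is PSD.

Conversely, suppose $k_H=\kappa(\cos\psi)$ is PSD. Then $F=\kappa\circ\cos$ satisfies (2), so (U) holds. The kernel $\kappa(1)-\kappa(1-\delta^2/2)$ has negative type on $S$.

Fix $x\in S$. For $u\in N_x'$, the unit vector in the direction of $\lambda x+u$ is $x+u/\lambda+O(\lambda^{-2})$. Evaluate the last kernel at these unit vectors, multiply by $\lambda^2$, and let $\lambda\to\infty$. By Lemma 4.2, the limit is $\frac12\kappa'(1)\delta_x^2$. Thus $\delta_x^2$ has negative type on $N_x'$, and hence on $N_x$. By Lemmas 4.3(ii) and 4.4, it remains only to exclude exceptional groups.

For an exceptional group, the function $H(t)=\kappa(\sqrt{(1+t)/2})$ would give a PSD kernel on an open subset of $S^2$. Use longitude $s$ and latitude $p$ centered in that subset, so that
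$$t=\cos p\cos p'\cos(s-s')+\sin p\sin p'.$$
The mixed derivative $\partial_p\partial_{p'}H(t)$ at $p=p'=0$ is a limit of PSD kernels in $(s,s')$. It equals $\varphi(s-s')$, where
$$\varphi(\theta)=H'(\cos\theta)=\frac{\kappa'(\cos(\theta/2))}{4\cos(\theta/2)}.$$
So $\varphi$ is positive definite on an interval about $0$. By Krein (1940), that restriction extends to a continuous positive definite function on $\mathbb R$, which is necessarily bounded.

A positive definite function analytic near $0$ is analytic on all of $\mathbb R$ (Lukacs, 1970, §7.1). The extension therefore equals $\varphi$ on $(-\pi,\pi)$. But $\kappa'(0)>0$, so $\varphi(\theta)\to\infty$ as $\theta\to\pi$. This is a contradiction. ∎

### 8.12 Proof of Theorem 5.1

We have $k_H^0(x,y)=\max_{g\in D}k(x,gy)$. If $D$ is a reflection group, this kernel is PSD.

Conversely, suppose it is PSD, with feature map $\Phi$. Its diagonal is constant, and it takes the diagonal value exactly when $x\in Dy$. Hence $x\in Dy$ if and only if $\Phi(x)=\Phi(y)$, and this relation is transitive. For $g,h\in D$, it follows that
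$$V=\bigcup_{e\in D}\ker(gh-e).$$
A real vector space is not a finite union of proper subspaces, so $gh\in D$. Since $D$ contains $I$ and is closed under inversion, it is a group. Apply Theorem 2.5 or Theorem 4.6. ∎

### 8.13 Proof of Theorem 6.1

(a) By restriction, it suffices to treat two copies. Choose a unit vector $u$ not fixed by $\mathcal G$, and let $x=(u,0)$ and $y=(0,u)$. Every point of $\mathcal Gy$ is nearest to $x$, but $\mathcal G_x$ fixes $y$. By Lemmas 2.2 and 2.3, the action is not admissible.

(b) For $p\times m$ matrices $A,B$, the squared distance modulo $O(p)$ is
$$\|A\|_F^2+\|B\|_F^2-2\|AB^T\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. This is unchanged by appending zero rows. Hence the planar orbit space embeds isometrically in the orbit space for $\mathbb R^p$, and the embedding is onto when $m\le3$. It therefore suffices to take $p=2$.

For $m=2$, the orbit space is a ray. For $m=3$, the group is exceptional by Section 3. For $m\ge4$, the space $X$ is a finite quotient of $\mathbb{CP}^{m-2}$ with its Fubini–Study metric. This is an orbifold of nonconstant curvature, so Theorem 4.5(a) shows that the action is not admissible. ∎
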